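# The Price of Unbounded Noise for Aggregated Mondrian Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aggregated Mondrian Forest (AMF) of Mourtada, Gaïffas and Scornet combines all prunings of random trees with exponential weights. For bounded labels it attains, up to a logarithm, the minimax rate for $\beta$-Hölder regression in dimension $d$, for $\beta\le1$. One of these prunings attains this rate as soon as the noise has finite variance, so boundedness could be taken for an artifact of the analysis. We show that it is not. If the noise has $p>2$ moments, the worst-case risk of AMF with the best learning rate and any number of trees is $n^{-r}$ up to logarithms, where $1/r=1+d/(2\beta)+1/(p-2)$. No finite number of moments makes AMF minimax. For constant learning rates we find a sharp boundary. If the noise has variance $\sigma^2$ and tails $e^{-t/b}$, AMF is inconsistent at every learning rate when $b^2/\sigma^2>3/(4-4\log2)$. Below this value, it is nearly minimax at every small learning rate.

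## 1 Introduction

We observe an i.i.d. sequence $(x_1,y_1),(x_2,y_2),\dots$ with
$$y_i=f^*(x_i)+\varepsilon_i .$$
Here $x_i$ is uniform on $[0,1]^d$, $\|f^*\|_\infty\le1$, and $\varepsilon_i$ is independent of $x_i$, centered, with finite variance $\sigma^2$. For $\beta\in(0,1]$, we write $f^*\in\mathcal H^\beta$ if in addition $|f^*(x)-f^*(x')|\le\|x-x'\|^\beta$. We put $\alpha=2\beta/(2\beta+d)$, so that the minimax rate is $n^{-\alpha}$.

Mourtada, Gaïffas and Scornet (2021) introduced AMF, whose only tuning parameter besides the number of trees is a learning rate $\eta$. For labels in $[-B,B]$ and $\eta=1/(8B^2)$, they proved that its online to batch conversion has risk $O((\log n/n)^\alpha)$. This paper determines how far that guarantee extends to unbounded labels. The contributions are as follows.

- We compute the worst-case risk of AMF under a $p$-th moment condition, as a function of the learning rate. Up to logarithms it is $(\eta n)^{-\alpha}+\eta^{p-2}$. AMF therefore loses a power of $n$, *even when $\eta$ is tuned with knowledge of $n$, $\beta$ and $p$*.
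- We show that AMF is *inconsistent for every constant learning rate*, every number of trees and every continuous $f^*$, once the noise tail exceeds an explicit exponential threshold. This covers Student and log-normal noise.
- We show that the threshold is *exact* and the same in every dimension.

### 1.1 Mondrian partitions

The infinite Mondrian partition $\Pi$ (Roy and Teh, 2009) attaches a box $C_v$ to each node $v$ of the complete binary tree. The root has cell $[0,1]^d$ and is born at time $0$. A cell splits at a rate equal to the sum of its side lengths. The side to cut is chosen proportionally to its length, and the cut is uniform along it. The children of $v$ are $v0$ and $v1$.

The nodes born by time $\lambda$ form the time pruning $\Pi_\lambda$, whose cell containing $x$ is $C_\lambda(x)$. We use two facts.

**(F1)** Given $C_v$, the subtree rooted at $v$ is a Mondrian partition of $C_v$. The ratios $\mathrm{vol}(C_{v0})/\mathrm{vol}(C_v)$ are i.i.d. uniform. Along the path of an independent uniform point $x$, the successive volume ratios are thus i.i.d. with density $2u$. Equivalently, the log-volumes of the non-root cells containing $x$ form a Poisson process of intensity $2$ on $(-\infty,0)$.

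**(F2)** (Mourtada et al., 2020, Propositions 1 and 2, Corollary 1.) The cell $C_\lambda(x)$ is distributed as $[0,1]^d\cap\prod_j[x_j-E_j/\lambda,\,x_j+E_j'/\lambda]$, with independent standard exponential variables $E_j,E'_j$. Its expected squared diameter is at most $4d/\lambda^2$. The expected number of cells of $\Pi_\lambda$ is $(1+\lambda)^d$.

### 1.2 Aggregation with exponential weights

Suppose that $N_v$ of the first $n$ points fall in $C_v$. Number them in order of arrival, and let $\bar y_i$ be the mean of the first $i$ labels, with $\bar y_0=0$. The node predicts $\bar y_v=\bar y_{N_v}$, and its cumulative loss is
$$L_v=\sum_{i=1}^{N_v}(y_i-\bar y_{i-1})^2 .$$
A pruning $T$ is a finite rooted subtree in which each node has zero or two children. It has $|T|$ nodes, and $L(T)$ is the sum of $L_v$ over its leaves. Its prediction $\hat f_T(x)$ is that of the leaf containing $x$. One tree of AMF predicts
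$$\hat f_n=\sum_T\rho(T)\hat f_T,\qquad \rho(T)\propto\pi(T)e^{-\eta L(T)},\qquad \pi(T)=2^{-|T|}.$$
The prior $\pi$ is the law of the branching process that splits each node with probability $1/2$.

The forest $\hat f_n^{(M)}$ averages $M$ such predictors, built on independent partitions. For $M=\infty$ it is the expectation over $\Pi$. Its risk is
$$R_n(\eta,M)=\mathbb E\,\|\hat f^{(M)}_n-f^*\|_{L^2}^2 .$$

### 1.3 Related previous works

**Forests.** Mondrian Forests are due to Lakshminarayanan et al. (2014), and efficient aggregation over prunings to Willems et al. (1995) and Helmbold and Schapire (1997). Mourtada et al. (2020) showed that $\Pi_\lambda$, with a suitable $\lambda$, has risk $O(n^{-\alpha})$ under a variance bound alone. Xu, Ghosh and Tan (2026) give upper bounds, slower than the minimax rate, for empirically optimal trees under heavy-tailed noise. Castillo and Ročková (2021) showed that the cost of reaching a deep node adds a logarithm to the sup-norm rate of Bayesian CART. A similar cost appears in Section 3.

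**Exponential weights and heavy tails.** For bounded losses, exponential weights are suboptimal at large learning rates (Lecué and Mendelson, 2013) and optimal in expectation at small constant ones (Høgsgaard et al., 2026). Unbounded losses are studied by Audibert (2009), Grünwald and Mehta (2020) and Syring and Martin (2023). Grünwald and van Ommen (2017) exhibit an inconsistency that a smaller learning rate repairs. For least squares over bounded classes of small entropy, finitely many moments restore the Gaussian rate (Han and Wellner, 2019). Our results show that neither remedy is enough for AMF.

**Recursions on trees.** The recursion that computes the weights of AMF is close to the model $X\mapsto(X+X'-1)_+$ of Derrida and Retaux (2014). In that model, the existence of a subcritical phase depends only on the tail of the input (Collet et al., 1984; Hu and Shi, 2018, Proposition 1.2). This analogy guides Section 3. We also borrow from Hu and Shi the idea of following one large value along a path while collecting the contributions of the siblings.

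### 1.4 Organization of the paper

Section 2 treats moment conditions and arbitrary learning rates. Section 3 treats a fixed distribution and a constant learning rate. Section 4 concludes, and Section 5 contains all proofs.

## 2 The risk of AMF under a moment condition

Let $R_n^*(\eta,M)$ be the supremum of $R_n(\eta,M)$ over $f^*\in\mathcal H^\beta$ and over centered noise with $\mathbb E|\varepsilon|^p\le1$.

**Theorem 1.** *Let $p>2$. There is $C=C(d,\beta,p)$ such that for all $n\ge C$, $1\le M\le\infty$ and $\eta\in[1/n,1]$,*
$$(\log n)^{-C}\le\frac{R_n^*(\eta,M)}{(\eta n)^{-\alpha}+\eta^{p-2}}\le(\log n)^{C}.$$
*For every other $\eta>0$, we have $R_n^*(\eta,M)\ge(\log n)^{-C}$.*

The two terms are equal at $\eta=n^{-\alpha/(\alpha+p-2)}$, which gives the best rate available to AMF.

**Corollary 1.** *Up to logarithmic factors, and uniformly in $M$,*
$$\inf_{\eta>0}R_n^*(\eta,M)\asymp n^{-r},\qquad \frac1r=1+\frac d{2\beta}+\frac1{p-2}.$$

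Since $1/\alpha=1+d/(2\beta)$, we have $r<\alpha$ for every finite $p$. For $d=\beta=1$ and four moments, the rate is $n^{-1/2}$ instead of $n^{-2/3}$. AMF is therefore polynomially worse than $\Pi_\lambda$, which is one of the prunings that it aggregates.

The two terms have simple meanings. The weights ignore improvements of the loss smaller than $1/\eta$, so the effective sample size is $\eta n$. On the other hand, a label much larger than $1/\eta$ can pay for a whole path of splits leading to it. The trees then isolate this label and predict it nearby. They all isolate the same labels, so averaging does not help.

## 3 Constant learning rates

An online user does not know $n$, and AMF is designed to run with a fixed $\eta$. We now fix the distribution as well. Put
$$\chi=1-\log2,\qquad \kappa=\sqrt{\frac3{4\chi}}=1.563\ldots$$

**Theorem 2.** *Suppose that, for some $b>\kappa\sigma$, we have $\mathbb P(\varepsilon>t)\ge e^{-t/b}$ for all large $t$. Then for every continuous $f^*$ and every $\eta>0$,*
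$$\liminf_{n\to\infty}\ \inf_{1\le M\le\infty}R_n(\eta,M)>0 .$$

By symmetry, the same conclusion holds if the left tail satisfies the assumption.

**Theorem 3.** *Suppose that $\mathbb Ee^{|\varepsilon|/b}<\infty$ for some $b<\kappa\sigma$. There is $\eta_0>0$, depending only on the law of $\varepsilon$, such that for every $\eta\in(0,\eta_0]$ and $\beta\in(0,1]$,*
$$\sup_{f^*\in\mathcal H^\beta}\ \sup_M R_n(\eta,M)=O\Big(\Big(\frac{\log n}n\Big)^{\alpha}\log n\Big).$$

Both theorems pass to the online to batch conversion, whose risk is the average of the risks over time.

Theorem 2 applies to Student noise with more than two degrees of freedom and to centered log-normal noise, even when $f^*=0$. Theorem 3 applies to Gaussian and Laplace noise. For centered Gamma noise of shape $k$, the boundary is at $k=\frac43(1-\log2)=0.409\ldots$, with inconsistency below it.

**Origin of the constant.** The following heuristic guides the proofs. A leaf with $N$ points pays about $\sigma^2\log N$ to learn its mean. In a cell with $2^D$ points, there are about $e^{2\chi D}$ paths of length $D$ that end in a cell with a few points and along which these payments total $\sigma^2\chi D^2$.

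A leaf whose two labels are $a$ and then $2a$ gains $3a^2$, and this event has probability $e^{-3a/b}$. Some path therefore ends at such a pair with $a=2\chi bD/3$. Isolating the pair is profitable exactly when $b>\kappa\sigma$.

## 4 Conclusion

With a constant learning rate, the boundedness assumption in the analysis of AMF can be relaxed to exponential tails of scale $\kappa\sigma$, and no further. Under a moment condition, tuning the learning rate restores consistency but not the minimax rate.

Our upper bounds use a uniform design and noise independent of the features. We leave open the case $b=\kappa\sigma$ and the exact logarithmic factors. The lower bound of Theorem 2 is asymptotic and may be numerically small. All results concern the version of AMF analyzed by its authors, rather than the variant with restricted partitions used in their experiments.

## 5 Proofs

Throughout, $n$ is large, and $c,C>0$ are constants that may change from line to line. They never depend on $n$ or $M$. In the proof of Theorem 1 they depend only on $d,\beta,p$.

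By convexity, upper bounds need only be proved for $M=1$. We write $\rho[\cdot]$ for the mean under $\rho$, and we call $m_v=n\,\mathrm{vol}(C_v)$ the *mass* of $v$.

### 5.1 Preliminaries

**The loss of a node.** Let $f_v$ and $s_v^2$ be the mean and variance of $f^*(x)$ given $x\in C_v$. For the $N=N_v$ points of $v$, put $g_i=f^*(x_i)-f_v$ and $z_i=y_i-f_v$. Put also $\bar z_v=\bar y_v-f_v$. The usual updating formula for sums of squares gives
$$L_v=S_v+P_v,\qquad S_v=\sum_i(y_i-\bar y_v)^2,\qquad P_v=\sum_i\frac{(y_i-\bar y_{i-1})^2}i .$$
Given $C_v$ and $N\ge1$, the labels are i.i.d. with variance $\sigma^2+s_v^2$, so that
$$\mathbb E[P_v\mid C_v,N]\le1+(\sigma^2+s_v^2)(2+\log N).\tag1$$
If $N$ labels are divided into groups of sizes $k$ and $N-k$, with means $\bar y',\bar y''$, their sums of squares satisfy
$$S=S'+S''+\frac{k(N-k)}N(\bar y'-\bar y'')^2 .\tag2$$

Define the *gain* $G_v=\sum_i\varepsilon_i^2-L_v$. With $W_v=\sum_i(g_i^2+2g_i\varepsilon_i)$ and $\Delta_i=\bar y_{i-1}-f_v$,
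$$G_v+W_v=N\bar z_v^2-P_v=\sum_i(2\Delta_iz_i-\Delta_i^2).\tag3$$
As for $L$, a node quantity evaluated at $T$ means its sum over the leaves of $T$. Thus $\rho=\pi e^{\eta G}/\mathcal Z$, where $\mathcal Z$ is the normalizing constant.

**Two comparisons.** Let $T_v$ be any finite subtree rooted at $v$. Replacing the leaf $v$ by $T_v$ is an injective map on prunings. Comparing weights gives
$$\rho(v\text{ is a leaf})\le2^{|T_v|-1}e^{-\eta(L_v-L(T_v))}.\tag4$$

Next, $-\log\mathcal Z\le-\eta G(\Pi_\lambda)+|\Pi_\lambda|$. By (1), $\mathbb E[-G_v\mid\Pi]\le m_vs_v^2+C\log n$. Moreover $-G_v$ has nonnegative mean given $\Pi$ and the features. Hence (F2) gives, for $f^*\in\mathcal H^\beta$ and any event $\mathcal E$ determined by $\Pi$ and the features,
$$\mathbb E\big[-\eta^{-1}\mathbf 1_{\mathcal E}\log\mathcal Z\big]\le C\Gamma,\qquad \Gamma=\inf_{\lambda\ge1}\big\{n\lambda^{-2\beta}+\lambda^d(\log n+\eta^{-1})\big\}.\tag5$$

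Let $H=\lceil40\log n\rceil$. Let $T\wedge H$ be $T$ cut at depth $H$, and let $K(T)$ be the number of leaves of $T\wedge H$.

**Lemma 1.** *Let $\mathcal E$ be the event that every cell of depth $H$ has mass at most $1/n$ and at most one point, and that $m_v\le80(N_v+1)\log n$ for all $v$. The complement of $\mathcal E$ contributes $O(n^{-7})$ to the risk.*

*Proof.* By (F1), the squared volumes at depth $H$ have expected sum $(2/3)^H\le n^{-16}$. The conditions at depth $H$ thus fail with probability at most $2n^{-12}$.

At most $nH$ nodes of depth less than $H$ have mass above $80\log n$. Each has $N_v<m_v/2$ with probability at most $e^{-m_v/8}\le n^{-10}$. So $\mathbb P(\mathcal E^c)\le Cn^{-8}$. Finally, $|\hat f_n-f^*|\le2+\max_i|\varepsilon_i|$, and this bound is independent of $\mathcal E$ with second moment $O(n)$. ∎

**Lemma 2.** *With $\theta=\log(1+H^{-2})$, we have $\theta\rho[K]\le\mathrm{KL}(\rho\|\pi)+\log2$.*

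*Proof.* Let $1+b_j$ be the mean of $e^{\theta K}$ under $\pi$ when trees are cut at depth $j$. Then $b_0=H^{-2}$ and $b_{j+1}=b_j+(H^{-2}+b_j^2)/2$. By induction, $b_j\le(j+1)H^{-2}$ for $j\le H$, so $b_H\le1$. The claim follows from the inequality $\rho[\varphi]\le\mathrm{KL}(\rho\|\pi)+\log\pi[e^\varphi]$. ∎

**Planting large labels.** Put $\lambda_n=2(200n)^{1/d}$, and tile $[0,1]^d$ by cubes of side $1/\lceil400d\lambda_n\rceil$. Let $x$ be an independent uniform point, and let $Q$ be its cube.

Fix $k\in\{1,2\}$ and a set $\mathcal A\subset[1,\infty)$ with $\mathbb P(\varepsilon\in\mathcal A)>0$. For a set $I$ of $k$ indices, let
$$E_I=\{x_i\in Q\text{ and }\varepsilon_i\in\mathcal A\text{ for all }i\in I\}.$$
We call the other $n-k$ points the *background*. Conditioning on $E_I$ does not change the joint law of $x$, $\Pi$ and the background.

Let $u$ be the first node on the path of $x$ that has no background point. Let $\Xi$ be the largest absolute mean of the background noise over the nodes of this path that do have background points.

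**Lemma 3.** *Given $E_I$, we have $\mathbb P(Q\subset C_u)\ge0.99$ and $\mathbb E\,\Xi^2\le4\sigma^2$, and every node on the path of $x$ predicts at least $-1-\Xi$. If $\mathbb E[\hat f_n(x)-f^*(x)\mid E_I]\ge\mu>0$ for all $I$, then*
$$R_n(\eta,M)\ge c\,\mu^2\,\mathbb P(\varepsilon\in\mathcal A)^k\quad\text{for every }M .$$

*Proof.* By (F2), the cell $C_{\lambda_n}(x)$ contains a background point with probability at most $n(2/\lambda_n)^d=1/200$. It fails to contain $Q$ with probability at most $1/200$. This proves the first claim.

The cells on the path are nested. Given the features and $\Pi$, the variable $\Xi$ is therefore bounded by the largest absolute running mean of an i.i.d. sequence, and Doob's inequality for reversed martingales applies. The bound on the predictions holds because planted labels are nonnegative.

Let $Z=\sum_I\mathbf 1_{E_I}$. Then $Z=\binom\nu k$, where $\nu$ is binomial with mean at most $1$ and at least $c\,\mathbb P(\varepsilon\in\mathcal A)$. Hence $\mathbb EZ\ge c\,\mathbb P(\varepsilon\in\mathcal A)^k$ and $\mathbb EZ^2\le C\,\mathbb EZ$. Since $Z$ does not depend on the partitions,
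$$\mathbb E[(\hat f_n^{(M)}(x)-f^*(x))Z]=\mathbb E[(\hat f_n(x)-f^*(x))Z]\ge\mu\,\mathbb EZ .$$
The Cauchy–Schwarz inequality concludes the proof. ∎

### 5.2 Proof of Theorem 1

**Lower bound from large labels.** Let $\eta>0$ be arbitrary, and let $f^*=-1$. Put $A=B_0(\log^2n+\eta^{-1}\log n)$, with $B_0$ a large constant. Let $\varepsilon$ equal $A$ with probability $q=A^{-p}/2$, and $-Aq/(1-q)$ otherwise. Then $\mathbb E|\varepsilon|^p\le1$ and $\sigma^2\le A^{2-p}\to0$.

Plant one point $i$, with $\mathcal A=\{A\}$. Its label is $y=A-1$. Let $D$ be the depth of $u$, and let $w$ range over the off-path children of the strict ancestors of $u$. By (F1),
$$\mathbb ED\le1+2\int_{-\infty}^{\log n}\min(1,e^t)\,dt\le C\log n .$$
By (1), $\mathbb E\sum_wP_w\le C\log^2n$. Let $\Xi'$ be defined as $\Xi$, using only the background points that precede $i$. It obeys the same bound as $\Xi$. With probability at least $1/2$, we thus have
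$$Q\subset C_u,\qquad \Xi,\Xi'\le\tfrac12,\qquad D\le C\log n,\qquad \sum_wP_w\le C\log^2n .$$

On this event, let $v$ be a strict ancestor of $u$, with $N\ge2$ points. Let $T_v$ have as leaves $u$ and the nodes $w$ below $v$. The background mean in $v$ is at most $-1/2$, and $v$ predicted a nonpositive value for the planted point. By (2),
$$S_v\ge\sum_{w\text{ below }v}S_w+\Big(1-\frac1N\Big)\Big(y+\frac12\Big)^2,\qquad P_v\ge\frac{y^2}N .$$
Since $L_u=y^2$, we get $L_v-L(T_v)\ge y/2-C\log^2n$.

By (4), the $\rho$-probability that some strict ancestor of $u$ is a leaf is at most $D4^De^{-\eta(y/2-C\log^2n)}$. This is at most $1/2$ for large $B_0$. All subtrees rooted at $u$ have the same loss, so $u$ is a leaf with $\rho$-probability at least $1/4$. Hence $\hat f_n(x)\ge y/4-1-\Xi$ on our event. Lemma 3 applies with $\mu=cA$, and gives
$$R_n^*(\eta,M)\ge cA^{2-p}\ge(\log n)^{-C}\min(\eta,1)^{p-2}.\tag6$$

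**Lower bound from the bias.** Let $\eta\le1$ and $\varepsilon=0$. With $B_1$ a large constant, put
$$k=\big\lceil B_1\max(\eta n,1)^{1/(2\beta+d)}\log^2n\big\rceil,\qquad a=\frac{k^{-\beta}}{2\pi},\qquad f^*(x)=a\sin(2\pi kx^{(1)}),$$
where $x^{(1)}$ is the first coordinate. Then $f^*\in\mathcal H^\beta$ and $\|f^*\|^2=a^2/2$.

Comparison with the one-node tree gives $\mathrm{KL}(\rho\|\pi)\le4\eta na^2+\log2$. By Lemma 2, $\rho[K]\le CH^2(1+\eta nk^{-2\beta})$.

Let $\lambda=k/16$, and let $w(x)$ be the first side length of $C_\lambda(x)$. Let $V(T)$ be the total volume of the cells of $\Pi_\lambda$ that $T$ splits. The mean of $f^*$ on a box with first side $w$ is at most $a/(\pi kw)$ in absolute value. Since $|\hat f_T|\le a$,
$$\langle\hat f_T,f^*\rangle\le a^2\Big(V(T)+\int\frac{dx}{\pi k\,w(x)}\Big).$$
By (F2), $\mathbb E\int dx/w(x)$ is the expected number of cells in dimension one, which is $1+\lambda\le k/8$.

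The region measured by $V(T)$ is covered by at most $K(T)$ boxes, each of which is a cell of $\Pi_\lambda$ or a cell of depth $H$. By Cauchy–Schwarz and (F2),
$$(\mathbb E\rho[V])^2\le\mathbb E\rho[K]\,\big((2/\lambda)^d+(2/3)^H\big)\le1/64$$
when $B_1$ is large. Thus $\mathbb E\langle\hat f_n^{(M)},f^*\rangle\le a^2/6$ for all $M$, and
$$R_n^*(\eta,M)\ge\frac{a^2}2-\frac{a^2}3\ge(\log n)^{-C}\max(\eta n,1)^{-\alpha}.$$
Together with (6), this proves all the lower bounds of Theorem 1.

**Upper bound: reduction.** Let $\eta\in[1/n,1]$. In the rest of this subsection, expectations are restricted to the event $\mathcal E$ of Lemma 1. On this event, $G(T)=G(T\wedge H)$.

A leaf $v$ of depth less than $H$ contributes $m_v(s_v^2+\bar z_v^2)$ to $n\|\hat f_T-f^*\|^2$. On a cell of depth $H$ that belongs to $T$, the prediction is $0$ or the only label of the cell. Therefore
$$n\|\hat f_T-f^*\|^2\le C\log n\Big(K+\sum_vN_v(s_v^2+\bar z_v^2)\Big)+\frac1n\sum_{i=1}^n(1+|y_i|)^2,\tag7$$
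where $v$ ranges over the nonempty leaves of $T\wedge H$. We separate the diagonal and cross terms:
$$N_v\bar z_v^2=\frac1{N_v}\sum_iz_i^2+O_v,\qquad O_v=\frac2{N_v}\sum_i(i-1)\Delta_iz_i .$$

**Upper bound: cross terms and number of leaves.** We use two classical inequalities.

- Martingale differences satisfy $\|\sum d_i\|_p^2\le C\sum\|d_i\|_p^2$ (Burkholder).
- Independent centered variables satisfy $\mathbb P(\sum\xi_i>t)\le Ct^{-p}\sum\mathbb E|\xi_i|^p+\exp(-ct^2/\sum\mathbb E\xi_i^2)$ (Fuk–Nagaev; see Nagaev, 1979, Corollary 1.8).

Condition on $C_v$ and $N=N_v\ge1$. The first inequality gives $\|\Delta_i\|_p\le Ci^{-1/2}$, and then $\|O_v\|_p\le C$ and $\|\sum\Delta_iz_i\|_p\le C\sqrt{1+\log N}$.

The summands of $W_v$ have mean $s_v^2$, variance at most $Cs_v^2$ and bounded $p$-th moment. The second inequality thus gives $\mathbb P(Ns_v^2/2-W_v>t)\le CNt^{-p}+e^{-ct}$. By (3), the variable
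$$\Phi_v=G_v+Ns_v^2/2+|O_v|$$
satisfies $\mathbb P(\Phi_v>t)\le CNt^{-p}$ for all $t>0$.

Put $\tau=\theta/(2\eta)$. Let $\Theta$ be the sum of $(\Phi_v-\tau)_+$ over all nonempty nodes of depth at most $H$. Then $\mathbb E\Theta\le CnH\tau^{1-p}$, and $\Phi(T\wedge H)\le\tau K+\Theta$ for every $T$.

By Lemma 2,
$$\eta\rho[G]=\log\mathcal Z+\mathrm{KL}(\rho\|\pi)\ge\log\mathcal Z+2\eta\tau\rho[K]-\log2 .$$
Combining these bounds with (5) yields
$$\mathbb E\,\rho\Big[\tau K+\sum_v\big(N_vs_v^2/2+|O_v|\big)\Big]\le C(\Gamma+nH\tau^{1-p}).\tag8$$

**Upper bound: diagonal terms.** Let $t_i(T)$ be the rank of arrival of point $i$ within its leaf of $T\wedge H$, and put $q_i=\rho[1/t_i]$. Since $z_i^2\le8+2\varepsilon_i^2$ and $t_i\le N_v$, the $\rho$-mean of the sum of the diagonal terms is at most $8\rho[K]+2\sum_i\varepsilon_i^2q_i$. Note also that
$$\sum_iq_i\le(1+\log n)\rho[K].\tag9$$

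We now control the dependence of $q_i$ on $\varepsilon_i$. Fix $i$, and mark with $\circ$ the quantities computed with $\varepsilon_i$ set to $0$. If $i$ has rank $t$ in the node $v$, then
$$L_v=L_v^\circ+\varepsilon_i^2+\varepsilon_i\xi_v+\varepsilon_i^2c_v,$$
where
$$\xi_v=2(f^*(x_i)-\bar y_{t-1})-2\sum_{j>t}\frac{y_j-\bar y^\circ_{j-1}}{j-1},\qquad c_v=\sum_{j>t}\frac1{(j-1)^2}\le\frac2t .$$
Hence $\rho\propto\rho^\circ\exp(-\eta\varepsilon_i\xi_v-\eta\varepsilon_i^2c_v)$, where $v$ is the leaf of $T\wedge H$ containing $x_i$.

Let $\Lambda=1+\max_v|\xi_v|$, over the $H+1$ possible nodes $v$. This variable does not depend on $\varepsilon_i$, and $\|\Lambda\|_p\le C\log^2n$ by Minkowski's inequality.

Suppose first that $\eta(1+|\varepsilon_i|)\Lambda\le1$. Jensen's inequality, applied to the normalizing constant, gives $q_i\le e^2q_i^\circ\exp(2\eta\varepsilon_i^2q_i^\circ)$. We use this when $\eta\varepsilon_i^2q_i^\circ\le1$, and the bound $q_i\le1$ otherwise. In both cases,
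$$q_i\le C(1+\eta\varepsilon_i^2)q_i^\circ\le C\eta^{-1}q_i^\circ .$$
Conversely, if $\eta\Lambda\le1$ and $|\varepsilon_i|\le2$, then $\rho\ge c\rho^\circ$. Since $\mathbb P(|\varepsilon_i|\le2)\ge3/4$, it follows that $\mathbb E[q_i^\circ\mathbf 1(\eta\Lambda\le1)]\le C\,\mathbb Eq_i$.

If instead $\eta(1+|\varepsilon_i|)\Lambda>1$, then $\varepsilon_i^2q_i\le(1+|\varepsilon_i|)^p(\eta\Lambda)^{p-2}$. As $\varepsilon_i$ is independent of $(q_i^\circ,\Lambda)$, we obtain
$$\mathbb E[\varepsilon_i^2q_i]\le C\eta^{-1}\mathbb Eq_i+(\log n)^C\eta^{p-2}.\tag{10}$$

We insert (8), (9) and (10) in (7), and use $\eta^{-1}\le CH^2\tau$. This gives
$$nR_n(\eta,1)\le(\log n)^C(\Gamma+n\eta^{p-2}).$$
The choice $\lambda=(\eta n)^{1/(2\beta+d)}$ shows that $\Gamma\le Cn(\eta n)^{-\alpha}\log n$. ∎

### 5.3 Proof of Theorem 2

Constants may now depend on $\eta$, $f^*$ and the noise law. Put $\eta'=(\log2)/\eta$ and
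$$J_w=\max_{T_w}\big\{S_w-L(T_w)-\eta'|T_w|\big\}\ \ge\ -P_w-\eta',$$
where $T_w$ ranges over the finite subtrees rooted at $w$.

**Lemma 4.** *There are $c,\delta>0$ and $N_0$ with the following property. If $f^*$ oscillates by at most $\delta$ on $C_w$, then given $C_w$ and $N_w=N\ge N_0$, we have $J_w\ge c\log^2N$ with probability at least $c$.*

*Proof.* Depths are counted from $w$, and $p_v=\mathrm{vol}(C_v)/\mathrm{vol}(C_w)$. Fix a small $\zeta>0$, and let $D=\lceil\log N/(\log2-\zeta)\rceil$. Call a node of depth $D$ *cheap* if, for each $j\le D$, its ancestor $v_j$ of depth $j$ satisfies
$$|\log(1/p_{v_j})-D\log(1+j/D)|\le\zeta D .$$
A cheap node $v$ has $e^{-2\zeta D}/2\le Np_v\le1$.

*Counting cheap nodes.* By (F1), $\log(1/p_v)$ is a branching random walk with Laplace transform $2/(1+t)$. For $s\in(0,1]$, put
$$\varphi(s)=\log\inf_{t\ge0}\frac{2e^{ts}}{1+t}=1-s+\log(2s).$$
Biggins (1977) proved that, when $\varphi(s)>0$, the number of nodes of depth $j$ with $\log(1/p_v)\le js$ is almost surely $e^{j(\varphi(s)+o(1))}$. The function $\varphi$ is strictly increasing, and $\varphi(1/2)>0$. For $s\in[1/2,1)$ and small $\zeta'>0$, the same estimate therefore holds for the nodes with $\log(1/p_v)\in[j(s-\zeta'),js]$.

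Divide the $D$ generations into $k$ blocks of nearly equal length. In block $i=1,\dots,k$, retain the descendants whose increment lies in this window, with $s=1/(1+i/k)$. Each retained node has the predicted number of retained descendants with probability tending to $1$. By Markov's inequality, at least half of them do, with probability tending to $1$.

Since $\log(1/p_v)$ increases along paths, the nodes retained at depth $D$ are cheap when $k$ is large and $\zeta'$ is small. The exponent of their number is a Riemann sum for $\int_0^1\varphi(1/(1+t))\,dt=2\chi$. With probability tending to $1$, there are thus at least $e^{(2\chi-\zeta)D}$ cheap nodes. We condition on such a partition.

*Finding a pair.* Let $a=b(2\chi-6\zeta)D/3$. For a cheap node $v$, let $F_v$ be the event that $v$ contains exactly two points, whose labels in order of arrival satisfy
$$a\le y_1\le y_2,\qquad 2a\le y_2\le\sqrt N .$$
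A label exceeds $\sqrt N$ with probability $O(1/N)$. This is $o(e^{-2a/b})$, because $4\chi/3<\log2$. By the tail assumption and the exchangeability of the two labels, $\mathbb P(F_v)\ge ce^{-4\zeta D-3a/b}$.

The sum of these probabilities therefore tends to infinity, while their maximum tends to $0$. Choose a family of cheap nodes for which the sum lies in $[\zeta/60,\zeta/30]$. Since $(1-p_v)^{N-2}\ge1/e$, distinct cheap nodes satisfy $\mathbb P(F_v\cap F_{v'})\le e^2\,\mathbb P(F_v)\mathbb P(F_{v'})$.

*Paying for the path.* Let $T$ be the smallest subtree rooted at $w$ that contains $v$. Let $P'$ be the sum of the terms $P$ over its other $D$ leaves. Given $F_v$, the off-path child of $v_j$ has expected count at most $Np_{v_j}\le(2/(1+j/D))^D$. By (1) and Jensen's inequality,
$$\mathbb E[P'\mid F_v]\le(\sigma^2+\delta^2)D^2\int_0^1\log\frac2{1+t}\,dt+O(D)=(\sigma^2+\delta^2)\chi D^2+O(D).$$

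Let $F_v'$ be the event that $P'\le(1+\zeta)(\sigma^2+\delta^2)\chi D^2$ and that the other $N-2$ labels have mean in $[-2,2]$. By the Markov and Chebyshev inequalities, $\mathbb P(F'_v\mid F_v)\ge\zeta/3$ for large $N$. Bonferroni's inequality shows that some $F_v\cap F_v'$ occurs with probability at least $c\zeta^2$.

On this event, (2) and $P_v=y_1^2+(y_2-y_1)^2/2$ give
$$S_w-L(T)\ge y_1(2y_2-y_1)-8y_2-C-P' .$$
Moreover $y_1(2y_2-y_1)\ge\max(3a^2,ay_2)$. Since $|T|=2D+1$, we conclude that
$$J_w\ge\Big(\frac{b^2(2\chi-6\zeta)^2}3-(1+\zeta)(\sigma^2+\delta^2)\chi\Big)D^2-O(D).$$
As $b>\kappa\sigma$, the coefficient of $D^2$ is positive for small $\zeta$ and $\delta$. ∎

We return to the setting of Lemma 3, with $k=2$. For a strict ancestor $v$ of $u$, put
$$\Sigma_v=\sum_w(J_w-\eta').$$
The sum is over the off-path children of the nodes from $v$ down to the parent of $u$, and $J_w$ is computed from the background alone.

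**Lemma 5.** *The variable $\Omega=\sum_ve^{-\eta\Sigma_v}$, with $v$ ranging over the strict ancestors of $u$, is bounded in probability as $n\to\infty$.*

*Proof.* The diameters along the path of $x$ tend to $0$ almost surely. So, outside an event of vanishing probability, $f^*$ oscillates by at most $\delta$ on all cells of this path with mass at most $\sqrt n$. We discard that event.

For $\ell\ge1$, let $\nu_\ell$ be the number of strict ancestors of $u$ with $\log m_v\le2\ell$. Let $\Lambda_\ell$ be the sum of $P_w+2\eta'$ over their off-path children. A cell of mass $m$ is nonempty with probability at most $\min(1,m)$. Hence (F1) and (1) give $\mathbb E\nu_\ell\le C\ell$ and $\mathbb E\Lambda_\ell\le C\ell^2$.

Now let $\ell\le\log n$ be large, and take $\lfloor\ell/12\rfloor$ disjoint intervals of length $3$ in $[\ell/4,\ell/2]$. Consider the event that an interval contains log-masses of the path in its first and last thirds, and none in its middle third. By (F1), these events are independent and have a constant probability. Each one provides an off-path child of mass at least $e^{\ell/4}$.

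Except with probability $C\ell e^{-\ell/4}$, all these children contain at least $e^{\ell/4}/2$ background points. Given the path and the counts, Lemma 4 applies to them independently. By Chebyshev's inequality, at least $c\ell$ of them have $J_w\ge c\ell^2$, except with probability $C/\ell$.

Except with probability $C\ell^{-1/2}$, we also have $\nu_\ell\le\ell^2$ and $\Lambda_\ell\le\ell^{5/2}$. The ancestors with $\log m_v\in[\ell,2\ell]$ then contribute at most $\ell^2\exp(-\eta(c\ell^3-\ell^{5/2}))$ to $\Omega$.

We sum over $\ell=\ell_0,2\ell_0,4\ell_0,\dots$. The total failure probability is at most $C\ell_0^{-1/2}$. The remaining ancestors contribute at most $\nu_{\ell_0}e^{\eta\Lambda_{\ell_0}}$, which is bounded in probability for each $\ell_0$. ∎

**End of the proof.** Choose a constant $B$ such that, for large $n$, the event $\{Q\subset C_u,\ \Xi\le B,\ \Omega\le B\}$ has probability at least $1/2$. This choice does not depend on $\mathcal A$. Take $\mathcal A=[a,a+1]$, where $a$ is a large constant with $\mathbb P(\varepsilon\in\mathcal A)>0$. The planted labels lie in $[a-1,a+2]$.

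On the above event, $L_u\le(a+2)^2+9$. If $v$ is a strict ancestor of $u$ with $N_v\ge5$, then (2) gives
$$L_v\ge S_v\ge\sum_wS_w+\tfrac65(a-2-B)^2 .$$
Apply (4) to the subtree that has $u$ as a leaf and uses a maximizing subtree at each $w$. For large $a$, this shows that $v$ is a leaf with $\rho$-probability at most $e^{-\eta a^2/10}e^{-\eta\Sigma_v}$. The sum over all such $v$ is at most $Be^{-\eta a^2/10}\le1/4$.

Separating the two planted points only increases the loss. So, when $u$ belongs to the pruning, it is a leaf with conditional probability at least $1/2$.

With $\rho$-probability at least $1/4$, the leaf of $x$ therefore contains both planted points and at most two others. It then predicts at least $(a-1)/2-1-\Xi$. Hence
$$\mathbb E[\hat f_n(x)-f^*(x)\mid E_I]\ge(a-1)/16-2-2\sigma\ge1$$
for large $a$. Since $a$ does not depend on $n$, Lemma 3 proves the theorem. ∎

### 5.4 Proof of Theorem 3

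Since $b<\kappa\sigma$, we can fix $\sigma_0<\sigma$, $\gamma_0>0$ and $\delta\in(0,1/2]$ with
$$\frac{4\chi}{\sigma_0^2}<\gamma_0^2<\frac3{(1+6\delta)b^2}.$$
We add to the gain of each leaf a small multiple of its error:
$$G'_v=G_v+\delta D_v,\qquad D_v=m_vs_v^2+\min(m_v,N_v+1)\,\bar z_v^2 .$$
We then define
$$Y_v=\frac1\eta\log\sum_{T_v}2^{-|T_v|}e^{\eta G'(T_v)},\qquad X_v=Y_v+\sigma_0^2\log(1+m_v).$$
The goal is a tail bound for $X_v$ that is uniform in the mass.

Until the last paragraph of the proof, the sample size is Poisson with mean $n$, so that disjoint cells carry independent data. Probabilities are conditional on $C_v$. Constants depend only on the noise law. We write $m=m_v$ and $N=N_v$.

**Lemma 6.** *For each $\gamma<\gamma_0$, there are $C,\omega>0$ such that for all $t\ge0$,*
$$\mathbb P\big(G'_v+\sigma_0^2\log(1+m)>t\big)\le C(1+m)^{-\omega}e^{-\gamma\sqrt t}.\tag{11}$$

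*Proof.* Put $A=ms_v^2/2-W_v$. For a small constant $\theta_1>0$, the exponential formula for Poisson sums gives
$$\log\mathbb Ee^{\theta_1A}\le ms_v^2(\theta_1/2-\theta_1+C\theta_1^2)\le0 .$$

Let $Z=\sum_iz_i$. For $N\ge1$, we claim that
$$N\bar z_v^2-P_v\le\frac{(|Z|+2)^2}{\max(N,3)}.$$
This is clear for $N\ge3$. For $N=2$, the left side equals $2z_1(Z-f_v)-3z_1^2-f_v^2\le(Z-f_v)^2/3$. For $N=1$, it is at most $2|Z|$. By (3),
$$G'_v\le A+\min(m,1)\mathbf 1(N=0)+(1+6\delta)\frac{(|Z|+2)^2}{\max(N,3)}\mathbf 1(N\ge1).\tag{12}$$
For $s$ in any compact subset of $(-1/b,1/b)$, we have $\mathbb E[e^{sZ}\mid N]\le e^{CNs^2}$. Subadditivity of the square root and Hölder's inequality now give
$$\mathbb P(G'_v>t)\le Ce^{-\gamma_0\sqrt t}.\tag{13}$$

Next, fix $\sigma_0<\sigma_1<\sigma_2<\sigma$. By monotone convergence and compactness of $[-\infty,\infty]$, there is $B$ such that $\mathbb E\min((\varepsilon+s)^2,B)\ge\sigma_2^2$ for all real $s$. Given the features, $y_i-\bar y_{i-1}$ is $\varepsilon_i$ plus a function of the earlier noise. Successive conditioning yields, for $N\ge1$,
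$$\mathbb E[e^{-P_v}\mid N]\le\prod_{i\le N}\exp\Big(-\frac{\sigma_2^2}i+\frac{B^2}{2i^2}\Big)\le CN^{-\sigma_2^2}.$$

For large $m$, Chernoff's bound therefore shows that, except with probability $Cm^{-c}$,
$$N\ge m/2,\qquad P_v\ge\sigma_1^2\log m,\qquad A+2Z^2/N\le\tfrac12(\sigma_1^2-\sigma_0^2)\log m .$$
On this event, $G'_v\le A+2Z^2/N-P_v\le-\sigma_0^2\log(1+m)$.

The left side of (11) is thus at most $C(1+m)^{-c}$. By (13), it is also at most $C\exp(C\sqrt{\log(1+m)}-\gamma_0\sqrt t)$. A weighted geometric mean of the two bounds proves (11). ∎

The next lemma is the only place where $\eta$ needs to be small.

**Lemma 7.** *For each $\gamma<\gamma_0$, there are $C,\omega>0$ with the following property. For every $m_*$, there is $\eta_0>0$ such that $\mathbb P(X_v>t)\le C(1+m)^{-\omega}e^{-\gamma\sqrt t}$ whenever $m\le m_*$, $\eta\le\eta_0$ and $t\ge0$.*

*Proof.* We first treat the limit $\eta=0$, for all masses. Let $Y^0$ be the prior mean of $G'(T_v)$. A descendant $w$ at relative depth $|w|=j$ is a leaf with prior probability $2^{-j-1}$. Put $Q_w=(G'_w+\sigma_0^2\log(1+m_w))_+$ and $Q^{(j)}=\sum_{|w|=j}Q_w$. Then $Y^0\le V-\sigma_0^2V'$, where
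$$V=\sum_j2^{-j-1}Q^{(j)},\qquad V'=\sum_j2^{-j-1}\sum_{|w|=j}\log(1+m_w).$$

*Bounding $V$.* Fix $\gamma<\gamma_2<\gamma_1<\gamma_0$, and condition on the partition. The variables $Q_w$ at a given depth are independent, and $\mathbb Ee^{\gamma_1\sqrt{Q_w}}\le C$ by Lemma 6. Since $Q_w\le Cm_w$ when $w$ is empty, Cauchy–Schwarz gives $\mathbb EQ_w\le C\min(1,\sqrt{m_w})$. By concavity,
$$\mathbb EV\le C\sum_j\min\big(1,\sqrt{m2^{-j}}\big)\le C\log(2+m).$$

Let $\|\cdot\|_\psi$ be the Orlicz norm associated with $e^{\sqrt t}$. For independent centered variables, $\|\sum\xi_i\|_\psi\le C(\mathbb E|\sum\xi_i|+\|\max|\xi_i|\|_\psi)$ (Ledoux and Talagrand, 1991, Theorem 6.21). Hence $\|Q^{(j)}-\mathbb EQ^{(j)}\|_\psi\le C2^{j/2}$. For any $j_0$,
$$V\le\mathbb EV+\max_{j\le j_0}Q^{(j)}+\sum_{j>j_0}2^{-j}|Q^{(j)}-\mathbb EQ^{(j)}| .$$
The last sum has norm at most $C2^{-j_0/2}$, and $\mathbb E\exp(\gamma_1\sqrt{Q^{(j)}})\le C^{2^j}$. Taking for $j_0$ a large constant and using Hölder's inequality, we get
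$$\mathbb P\big(V>C\log(2+m)+t\mid\Pi\big)\le Ce^{-\gamma_2\sqrt t}.\tag{14}$$

*Bounding $V'$.* The averages $A_j=2^{-j}\sum_{|w|=j}\log(m/m_w)$ increase with $j$. By (F1) and Jensen's inequality, $\mathbb Ee^{A_j/2}\le2^j$. For $m\ge1$, take $j=\lfloor(\log m)/4\rfloor$. Except with probability $m^{-\chi/4}$, we have $A_j\le(\log m)/2$, and then $V'\ge(\log m)^2/16$.

We apply (14) on this event and on its complement. For large $m$, the probability that $Y^0+1+\sigma_0^2\log(1+m)>t$ is at most
$$Ce^{-\gamma_2\sqrt{t+c\log^2m}}+Cm^{-\chi/4}e^{C\sqrt{\log m}-\gamma_2\sqrt t}\le C(1+m)^{-\omega}e^{-\gamma\sqrt t}.$$
For bounded $m$, the last bound follows directly from (14).

*Small positive $\eta$.* Let $m\le m_*$, and let $R=\sum_i(|\varepsilon_i|+4)$ over the points of $v$. Then $\mathbb Ee^{R/b}\le C(m_*)$. Summing (12) over the leaves, and using $G'\ge-L$, we find that every subtree satisfies
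$$-R^3\le G'(T_v)\le2m+(1+6\delta)(R+6)^2/3 .$$
Consequently $\mathbb P(X_v>t)\le C(m_*)e^{-\gamma_0\sqrt t}$ for all $\eta$.

Hoeffding's lemma, applied under the prior, also gives $Y_v\le Y^0+C(m_*)\eta(1+R)^6$. So $\mathbb P(Y_v>Y^0+1)\to0$ as $\eta\to0$, uniformly over cells of mass at most $m_*$. By a weighted geometric mean, for small enough $\eta$,
$$\mathbb P(X_v>t,\ Y_v>Y^0+1)\le(1+m_*)^{-\omega}e^{-\gamma\sqrt t}.$$
Adding the bound for $Y^0$ completes the proof. ∎

**A dominating mixture of exponentials.** Fix $\gamma<\gamma_0$ with $\gamma^2/4>\chi/\sigma_0^2$. For small $\zeta,\omega\in(0,1/2)$, define the nonincreasing function
$$h(s)=\max\big(2(1+\zeta)e^{-(1-\zeta)\sigma_0^2s}-1,\ -\omega\big).$$
As $\zeta,\omega\to0$, the integral $\int_0^\infty(h+\omega)$ tends to $\chi/\sigma_0^2$. We fix $\zeta$ and $\omega$ so that this integral is less than $\gamma^2/4$, and so that Lemmas 6 and 7 hold with this $\omega$.

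With $\ell=\log\max(m,1)$ and a large constant $B$, put
$$a_k(m)=B\exp\Big(-\frac{\gamma^2k}4+\int_0^\ell h(s/k)\,ds\Big),\qquad F_m(t)=\sum_{k\ge1}a_k(m)e^{-t/k}.$$
The definition gives
$$Be^{-\gamma^2k/4-\omega\ell}\le a_k(m)\le Be^{-ck-\omega\ell},\tag{15}$$
and, for $0<U\le1$,
$$a_k(m)\le Ca_{k+1}(m),\qquad a_k(Um)\le U^{-\omega}a_k(m).\tag{16}$$
Keeping only the term $k=\max(1,\lceil2\sqrt t/\gamma\rceil)$ shows that $F_m(t)\ge cBe^{-\omega\ell-\gamma\sqrt t}$. We fix $B$ so that the bounds of Lemmas 6 and 7 are at most $\zeta F_m(t)/4$.

**Lemma 8.** *For small enough $\eta$, every cell satisfies $\mathbb P(X_v>t)\le F_m(t)$ for all $t\ge0$.*

*Proof.* We choose $m_*$ below, and then take $\eta\le\eta_0$ as in Lemma 7. This settles the case $m\le m_*$.

Let $m>m_*$, and suppose that the bound holds for the two children. They have masses $Um$ and $(1-U)m$, with $U$ uniform. From $e^{\eta Y_v}=\frac12e^{\eta G'_v}+\frac12e^{\eta(Y_{v0}+Y_{v1})}$, we get
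$$X_v\le\max\big(G'_v+\sigma_0^2\log(1+m),\ X_{v0}+X_{v1}-\tau\big),$$
where
$$\tau=\sigma_0^2\log\frac{(1+Um)(1+(1-U)m)}{1+m}\ge\max\big(0,\ \sigma_0^2\log(mU(1-U))\big).$$

Let $E,E'$ be independent standard exponential variables. A tail bound $\mathbb P(X>t)\le\sum_ka_ke^{-t/k}$ implies $\mathbb E\phi(X_+)\le\phi(0)+\sum_ka_k\mathbb E\phi(kE)$ for every nondecreasing $\phi\ge0$. We apply this to each child, the two being independent given the split. This gives
$$\mathbb P(X_v>t)\le\frac\zeta4F_m(t)+2\,\mathbb EF_{Um}(t+\tau)+\sum_{j,k}\mathbb E\big[a_j((1-U)m)\,a_k(Um)\big]\,\mathbb P(jE+kE'>t).\tag{17}$$

*The linear term.* On the event $U(1-U)\ge m^{-\zeta}$, we have $\tau\ge(1-\zeta)\sigma_0^2\ell$. Since $h$ is nonincreasing, we also have $a_k(Um)\le U^{h(\ell/k)}a_k(m)$ there. On the complement we use (16). As $m\to\infty$, uniformly in $k$,
$$\frac{2\,\mathbb E[a_k(Um)e^{-\tau/k}]}{a_k(m)}\le\frac{2e^{-(1-\zeta)\sigma_0^2\ell/k}}{1+h(\ell/k)}+o(1)\le\frac1{1+\zeta}+o(1).$$

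*The quadratic term.* For $j\le k$,
$$\mathbb P(jE+kE'>t)\le\mathbb E\,e^{-(t-jE)/(k+1)}\le(j+1)e^{-t/(k+1)}.$$
By symmetry, (15) and (16), the double sum in (17) is therefore at most
$$CBm^{-\omega}\,\mathbb E\big[(U(1-U))^{-\omega}\big]F_m(t)=o(1)F_m(t).$$
Since $\zeta/4+1/(1+\zeta)<1$, the right side of (17) is at most $F_m(t)$ when $m_*$ is large.

*The induction.* Let $g(v)$ be the number of generations after which all descendants of $v$ have mass at most $m_*$. It is finite almost surely. The computation above applies unchanged to the variables $(X_v)_+\mathbf 1(g(v)\le g)$, with $g-1$ in place of $g$ for the children. Induction on $g$, followed by $g\to\infty$, proves the lemma. ∎

**End of the proof.** Lemma 8 and (15) give $\mathbb P(Y_{\rm root}>t)\le Ce^{-c\sqrt t}$. The Poisson sample has size exactly $n$ with probability at least $c/\sqrt n$. For a sample of size $n$, we thus have $\mathbb P(Y_{\rm root}>t)\le C\sqrt n\,e^{-c\sqrt t}$, and so $\mathbb E(Y_{\rm root})_+\le C\log^2n$.

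By Jensen's inequality,
$$\delta\rho[D]\le\eta^{-1}\log\rho[e^{\eta\delta D}]=Y_{\rm root}-\eta^{-1}\log\mathcal Z .$$
On the event $\mathcal E$ of Lemma 1, we have $n\|\hat f_T-f^*\|^2\le C\,D(T)\log n$ for every $T$. With (5), this yields
$$nR_n(\eta,1)=O\big((\log^2n+\Gamma)\log n\big).$$
For fixed $\eta$, the choice $\lambda=(n/\log n)^{1/(2\beta+d)}$ gives $\Gamma=O(n(\log n/n)^\alpha)$. ∎
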